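\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\Eq}{\operatorname{Eq}}
\newcommand{\price}{\operatorname{price}}

\title{What Does Bragging Cost?\\ On the Price of Counterfactual-Independent Credit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When a result can be obtained in several ways and credit follows the construction actually used, a contributor may prefer to hide a better construction. We study how much welfare this must cost. Each of $n$ risk-neutral players can withhold constructions to which she contributes. An editor commits to a lottery over the submitted constructions, possibly rejecting them all, under which full disclosure is a dominant strategy. Credit is nonnegative, satisfies efficiency and nullity, and depends only on the selected construction.
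If its contributors share equally, the best worst-case ratio of optimal to achieved welfare is exactly
$\sum_{k=1}^n(\sqrt k-\sqrt{k-1})^2$, which is within $0.01$ of $1+\frac14\ln n$.
No symmetric credit rule does better, and no credit rule improves the leading term. In contrast, the best ratio is at least $e^{\Omega(n)}$ for the Shapley value, and at least $e^{\Omega(\sqrt{n/\ln n})}$ for every additive rule. The Shapley value recovers the ratio $1+\frac14\ln n$ if only indispensable contributors can withhold.
\end{abstract}

A mathematician knows a long, self-contained proof of her theorem and a short proof that relies on five earlier papers. Readers would prefer the short proof, but the long one leaves more of the credit with her. Doron-Arad and Mossel~\cite{DM2026} recently showed that this conflict is built into the standard axioms of fair credit. Efficiency and additivity (or just submodularity) force credit to ignore the constructions that were not used. Once nullity is added, a creator who is free to pick the construction may pick one of arbitrarily small relative welfare.

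In practice the creator does not have the last word. An editor decides which proof is published, and a maintainer decides which patch is merged. Thus a community that insists on crediting only the work actually used can still choose \emph{which} work is used. With a single strategic creator this is enough: a simple lottery in the spirit of Guo and Shmaya~\cite{GS2023} secures half of the optimal welfare under any credit rule. Intellectual work, however, has many contributors, and each can hold back her own part. How much welfare must then be lost if credit follows the realized construction alone? Which way of dividing credit loses the least?

We answer these questions for editors who use lotteries and must make full disclosure a dominant strategy. If the contributors to the selected construction share equally, the unavoidable loss with $n$ players is a factor of exactly
\[
C_n=\sum_{k=1}^n\bigl(\sqrt k-\sqrt{k-1}\bigr)^2\approx1+\tfrac14\ln n .
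\]
This is less than $4.5$ for a million players. Among rules satisfying efficiency and nullity, equal sharing is asymptotically optimal, and among the symmetric ones it is exactly optimal. The Shapley value, on the other hand, loses a factor exponential in $n$, whatever lottery the editor uses. Every other additive rule, including chronological credit and weighted Shapley values, loses a superpolynomial factor. So the impossibility of~\cite{DM2026} combines two effects of very different sizes. Ignoring counterfactuals when dividing credit costs a logarithmic factor, and the rest of the loss comes from how the actual contributors are weighted. We first review earlier work, then give the model, and then the results and their proofs.

\subsection*{Related work}
We use the constructions and credit axioms of~\cite{DM2026}, which extend those of Shapley~\cite{Shapley1953}. That paper has one strategic player and no editor. It also observes that incentives are aligned by dividing credit equally among everyone who contributes to \emph{some} construction, used or not. Our equal sharing rule is the version that looks at the realized construction only.

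A principal who selects among the verifiable proposals of one agent is the subject of delegated project choice~\cite{AV2010,KK2018}. The closest work is that of Guo and Shmaya~\cite{GS2023}, who minimize worst-case regret. The ideas of rejecting at random, and of rewarding disclosure by sometimes selecting the agent's favorite project, are taken from there. Our setting has many agents whose payoffs are shares of a common value, and we compare the sharing rules themselves.

The problem belongs to approximate mechanism design without money~\cite{PT2009}. In particular, Dughmi and Ghosh~\cite{DG2010} study assignment problems in which agents can hide options. They use consistent tie-breaking and scaled-down lotteries, as we do, and obtain a logarithmic guarantee by reducing to the case where an agent values all her options equally. Sharing rules have also been compared by worst-case welfare in cost sharing mechanisms~\cite{MS2001} and in resource selection games~\cite{GKR2016}. There the Shapley value is optimal within the classes considered, in contrast to what happens here. Kleinberg and Oren~\cite{KO2011} show that distorting scientific credit can improve the allocation of researchers to problems.

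\subsection*{Model and Definitions}
Let $N=\{1,\ldots,n\}$, $n\ge2$, be the players. A \emph{construction} is a function $x:2^N\to\mathbb R_{\ge0}$ with $x(\varnothing)=0$ and $x(S)\le x(T)$ for $S\subseteq T$. Here $x(S)$ is the value obtained from the contributions of $S$, and $x(N)$ is the \emph{welfare} of $x$. This is the function $v(\cdot,x)$ of~\cite{DM2026}. We identify a construction with this function, so its name plays no role. The \emph{contributors} to $x$ are
\[
A(x)=\{i\in N:\ x(S\cup\{i\})>x(S)\text{ for some }S\subseteq N\}.
\]
A contributor $i$ is \emph{indispensable} to $x$ if $x(N\setminus\{i\})=0$. For nonempty $T\subseteq N$, let $u_T(S)=\mathbf 1_{\{T\subseteq S\}}$.

The \emph{restriction} of $x$ to $T\subseteq N$ is the construction $S\mapsto x(S\cap T)$, which leaves out the work of the players outside $T$. A \emph{menu} is a finite nonempty set $K$ of constructions that is closed under restriction. Every menu contains the construction $0$, and selecting it means rejecting all submissions. We write $\OPT(K)=\max_{x\in K}x(N)$.

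\paragraph{Axioms.}
A \emph{credit rule} assigns to every construction $x$ a vector $\phi(x)\in\mathbb R_{\ge0}^N$ satisfying \emph{efficiency} and \emph{nullity}:
\begin{gather}
\sum_{i\in N}\phi_i(x)=x(N),\tag{E}\\
i\notin A(x)\implies\phi_i(x)=0.\tag{N}
\end{gather}
Thus our credit rules are counterfactual-independent by definition. A rule is \emph{additive} if $\phi(x+y)=\phi(x)+\phi(y)$ for all $x,y$. It is \emph{symmetric} if $\phi_i(x)=\phi_j(x)$ whenever $x(S\cup\{i\})=x(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.

The \emph{Shapley value} $\Sh_i(x)$ is the expected marginal contribution of $i$ to her predecessors in a uniformly random order of $N$. It is additive and symmetric, and it is the only rule satisfying the four fairness axioms of~\cite{DM2026}. \emph{Equal sharing} is the symmetric rule with $\Eq_i(x)=x(N)/|A(x)|$ for $i\in A(x)$ and $\Eq_i(x)=0$ otherwise.

\paragraph{Truthful selection.}
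A \emph{selection rule} assigns to every menu $K$ a probability distribution $q_K$ on $K$. Given $\phi$, the expected credit of player $i$ and the expected welfare are
\[
U_i(K)=\sum_{x\in K}q_K(x)\phi_i(x),\qquad W(K)=\sum_{x\in K}q_K(x)\,x(N).
\]
The selection rule is \emph{truthful} for $\phi$ if, for every player $i$ and all menus $K'\subseteq K$,
\begin{equation}\tag{T}\label{T}
\bigl[(\forall x\in K\setminus K')\ \ i\in A(x)\bigr]\implies U_i(K')\le U_i(K).
\end{equation}
That is, whatever the others make available, a player never gains by withholding constructions to which she contributes. Note that she withdraws only her own work: if she withholds $x$, its restriction to $N\setminus\{i\}$ stays on the menu.

\paragraph{The price of a credit rule.}
A selection rule has \emph{guarantee} $\alpha>0$ if $W(K)\ge\alpha\OPT(K)$ for every menu $K$. Define
\[
\price(\phi)=\inf\{1/\alpha:\ \text{some selection rule that is truthful for $\phi$ has guarantee }\alpha\},
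\]
with $\inf\varnothing=\infty$. The selection may depend on the whole submitted menu. Only the division of credit must ignore the alternatives.

\subsection*{Results}
Our first theorem gives the price of ignoring counterfactuals.

\begin{theorem}\label{thm:log}
\leavevmode
\begin{enumerate}
\item $\price(\Eq)=C_n$, and every symmetric credit rule has price at least $C_n$.
\item For all sufficiently large $n$, every credit rule has price at least $\frac14\ln n-\ln\ln n$.
\end{enumerate}
Moreover, $0.99+\frac14\ln n\le C_n\le1+\frac14\ln n$.
\end{theorem}

The second shows that additivity is far more expensive.

\begin{theorem}\label{thm:exp}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item $e^{cn}\le\price(\Sh)\le4(8n^2+4)^n$.
\item Every additive credit rule has price at least $e^{c\sqrt{n/\ln n}}$.
\end{enumerate}
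\end{theorem}

\paragraph{The optimal lottery.}
Both directions of Theorem~\ref{thm:log} lead to the same quantity. For $0<k_1<\dots<k_m$, let
\[
\Gamma(k_1,\ldots,k_m)=1+\sum_{j=2}^m\frac{\sqrt{k_j}-\sqrt{k_{j-1}}}{\sqrt{k_j}+\sqrt{k_{j-1}}}
=1+\sum_{j=2}^m\tanh\Bigl(\frac14\ln\frac{k_j}{k_{j-1}}\Bigr).
\]
Then $\Gamma(1,2,\ldots,n)=C_n$. On $[0,\infty)$ the function $\tanh$ is nonnegative and subadditive, and $t-t^3/3\le\tanh t\le t$. Hence
\begin{equation}\label{eq:gamma}
\Gamma\le1+\tfrac14\ln n\ \text{ if all }k_j\in[1,n],\qquad
\Gamma\le C_n\ \text{ if all }k_j\in\{1,\ldots,n\}.
\end{equation}

Under equal sharing, the editor acts as follows. She imagines that each contributor costs a wage $\lambda$ and finds the most profitable construction. She does this for every $\lambda>0$, and weights each winner inversely to the credit it gives a contributor. A player then cares only about the set of wages at which she is on the winning team, and disclosure can only enlarge this set. We state the lottery for an arbitrary credit rule.

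\begin{lemma}\label{lem:wage}
Let $\phi$ be a credit rule and let $\beta=1+\frac14\ln n$. There is a selection rule with $W(K)=\OPT(K)/\beta$ for all $K$, such that $U_i(K')\le U_i(K)$ whenever $K'\subseteq K$ and $\phi_i(x)=\max_j\phi_j(x)$ for all $x\in K\setminus K'$. For $\phi=\Eq$ the same holds with $\beta=C_n$.
\end{lemma}

\begin{proof}
Put $k(0)=0$, and $k(x)=x(N)/\max_j\phi_j(x)$ for $x\ne0$. In the latter case $k(x)\in[1,n]$ by (E). For equal sharing, $k(x)=|A(x)|$. Fix a total order on all constructions. For $\lambda>0$, let $x_\lambda(K)$ be the first maximizer of $x(N)-\lambda k(x)$ in $K$. For nonzero $x\in K$ define
\[
\mu_K(x)=\frac{k(x)}{x(N)}\int_0^\infty\mathbf 1_{\{x_\lambda(K)=x\}}\,d\lambda .
\]
The rule selects each nonzero $x$ with probability $\mu_K(x)/\beta$, and selects $0$ otherwise.

We first check that these probabilities sum to at most one. We may assume $\OPT(K)>0$. The function $f(\lambda)=\max_{x\in K}(x(N)-\lambda k(x))$ is convex and piecewise linear. It equals $\OPT(K)$ at $0$ and vanishes for large $\lambda$. List its linear pieces on $(0,\infty)$ from right to left as $w_j-\lambda k_j$, $j=0,\ldots,m$. Then $0=k_0<k_1<\dots<k_m$ and $0=w_0<w_1<\dots<w_m$. Let
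\[
\lambda_j=\frac{w_j-w_{j-1}}{k_j-k_{j-1}}\quad(1\le j\le m),\qquad\lambda_{m+1}=0.
\]
For $\lambda\in(\lambda_{j+1},\lambda_j)$, the construction $x=x_\lambda(K)$ has $x(N)=w_j$ and $k(x)=k_j$. For $\lambda>\lambda_1$ it is $0$. Summation by parts and the inequality of arithmetic and geometric means give
\begin{align*}
\sum_{x\ne0}\mu_K(x)&=\sum_{j=1}^m(\lambda_j-\lambda_{j+1})\frac{k_j}{w_j}
=1+\sum_{j=2}^m\lambda_j\Bigl(\frac{k_j}{w_j}-\frac{k_{j-1}}{w_{j-1}}\Bigr)\\
&=1+\sum_{j=2}^m\frac{k_j+k_{j-1}-k_j\frac{w_{j-1}}{w_j}-k_{j-1}\frac{w_j}{w_{j-1}}}{k_j-k_{j-1}}\\
&\le1+\sum_{j=2}^m\frac{(\sqrt{k_j}-\sqrt{k_{j-1}})^2}{k_j-k_{j-1}}=\Gamma(k_1,\ldots,k_m).
\end{align*}
This is at most $\beta$ by~\eqref{eq:gamma}.

Next, $f'(\lambda)=-k(x_\lambda(K))$ except at finitely many points. Therefore
\[
\beta W(K)=\int_0^\infty k(x_\lambda(K))\,d\lambda=f(0)=\OPT(K).
\]

Finally, let $g_i(0)=0$, and $g_i(x)=\phi_i(x)/\max_j\phi_j(x)\le1$ for $x\neq0$. Then
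\[
\beta U_i(K)=\int_0^\infty g_i(x_\lambda(K))\,d\lambda .
\]
Let $K'\subseteq K$ be as in the statement. If $x_\lambda(K)\in K'$, then $x_\lambda(K')=x_\lambda(K)$. Otherwise $g_i(x_\lambda(K))=1$. In both cases $g_i(x_\lambda(K'))\le g_i(x_\lambda(K))$, so $U_i(K')\le U_i(K)$.
\end{proof}

\paragraph{The matching lower bound.}
The hard menus consist of nested teams whose welfare grows like the square root of their size. Each team can block all the larger ones, so a single lottery must compensate all the teams at once. Write $\phi_T(x)=\sum_{i\in T}\phi_i(x)$.

\begin{lemma}\label{lem:nested}
Let $\varnothing\ne T_1\subseteq\dots\subseteq T_m\subseteq N$ and $0<k_1<\dots<k_m$, and put $x_j=\sqrt{k_j}\,u_{T_j}$. If $\phi_{T_l}(x_j)\le k_l/\sqrt{k_j}$ for all $l<j$, then $\price(\phi)\ge\Gamma(k_1,\ldots,k_m)$.
\end{lemma}

\begin{proof}
Take a truthful selection rule with guarantee $\alpha$. Each $K_l=\{0,x_1,\ldots,x_l\}$ is a menu. By (E) and (N), all credit on $K_l$ goes to $T_l$. Each member of $T_l$ is indispensable to every construction in $K_m\setminus K_l$. Hence, with $q_j=q_{K_m}(x_j)$,
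\begin{equation}\label{eq:team}
\alpha\sqrt{k_l}\le\sum_{i\in T_l}U_i(K_l)\le\sum_{i\in T_l}U_i(K_m)\le\sum_{j=1}^mq_j\frac{\min\{k_l,k_j\}}{\sqrt{k_j}} .
\end{equation}
Let $k_0=0$, $s_l=1/(\sqrt{k_l}+\sqrt{k_{l-1}})$ for $1\le l\le m$, and $s_{m+1}=0$. The weights $y_l=s_l-s_{l+1}$ are nonnegative. Summation by parts gives
\[
\sum_{l=1}^my_l\min\{k_l,k_j\}=\sum_{l=1}^js_l(k_l-k_{l-1})=\sqrt{k_j},
\qquad
\sum_{l=1}^my_l\sqrt{k_l}=\Gamma(k_1,\ldots,k_m).
\]
Multiplying~\eqref{eq:team} by $y_l$ and summing over $l$ yields $\alpha\,\Gamma(k_1,\ldots,k_m)\le\sum_jq_j\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
The bound $C_n\le1+\frac14\ln n$ is in~\eqref{eq:gamma}. Since $\ln\frac{k}{k-1}\le\frac1{k-1}$, the two sides differ by at most $\frac1{192}\sum_{k\ge2}(k-1)^{-3}<0.01$.

For (1), under equal sharing every contributor has a largest share. So the rule of Lemma~\ref{lem:wage} is truthful, and $\price(\Eq)\le C_n$. Conversely, a symmetric rule divides every multiple of $u_T$ equally within $T$. Thus Lemma~\ref{lem:nested} applies with $T_j=\{1,\ldots,j\}$ and $k_j=j$ for $j\le n$, and gives $\price(\phi)\ge C_n$.

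For (2), we find teams that receive at most their proportional share of every larger team's construction. We use the standard rounding of a vertex of a polytope, as in~\cite{LST1990}. Let $m=\lceil\ln^2n\rceil+1$ and define $r$ by $r^{m-1}=n/m^2$, so that $r>1$ for large $n$. Put $k_j=r^j$ and $T_m=N$. Suppose $T_{l+1},\ldots,T_m$ have been chosen, and with them $x_{l+1},\ldots,x_m$. Consider the polytope of all $y\in[0,1]^{T_{l+1}}$ satisfying
\[
\sum_{i\in T_{l+1}}y_i\phi_i(x_j)\le\frac1r\,\phi_{T_{l+1}}(x_j)\qquad(l<j\le m).
\]
It contains the constant vector $1/r$. Take a vertex $y$ maximizing $\sum_iy_i$, and let $T_l=\{i:y_i=1\}$. A vertex has at most $m-l$ fractional coordinates, so $|T_l|\ge|T_{l+1}|/r-m$. By induction,
\[
|T_l|\ge\frac{n}{r^{m-l}}-m(m-l)>0,\qquad
\phi_{T_l}(x_j)\le r^{l-j}\sqrt{k_j}=\frac{k_l}{\sqrt{k_j}}\quad(l<j).
\]
Let $L=\ln(n/m^2)=\ln n-4\ln\ln n-o(1)$. Lemma~\ref{lem:nested} gives
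\[
\price(\phi)\ge1+(m-1)\tanh\frac{L}{4(m-1)}\ge1+\frac L4-\frac{L^3}{192(m-1)^2}.
\]
The right-hand side is $1+\frac14\ln n-\ln\ln n-o(1)$, which proves (2).
\end{proof}

\paragraph{Additive credit.}
We use the following theorem of Weber~\cite{Weber1988}. Consider a linear map from the space of all functions $v:2^N\to\mathbb R$ with $v(\varnothing)=0$ to $\mathbb R^N$. Suppose it is efficient, is nonnegative on monotone $v$, and gives $v(\{i\})$ to every player $i$ whose marginal contributions all equal $v(\{i\})$. Then there is a distribution on the orders of $N$ such that each player receives her expected marginal contribution to her predecessors.

This applies to every additive credit rule $\phi$. Indeed, $t\mapsto\phi_i(tx)$ is additive and nonnegative on $[0,\infty)$, hence linear. Constructions span the space, so $\phi$ extends to an efficient linear map. If all marginal contributions of $i$ in $v$ vanish, then $v+t\sum_{j\ne i}u_{\{j\}}$ is a construction for large $t$, and (N) gives $\phi_i(v)=0$. Together with $\phi_i(u_{\{i\}})=1$, this gives Weber's last hypothesis.

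Fix an additive rule $\phi$ and its random order. For $i\in M\subseteq N$, let
\[
\ell_i(M)=\Pr[\,i\text{ is the last member of }M\,]=\phi_i(u_M).
\]
We give two families of hard menus and then show that one of them is always available.

In the first family, the work has $D$ parts, and each part is done by a pair consisting of a lead and an assistant. Either member of a pair can lead, and either can refuse to assist. To keep both willing, the editor must lower the welfare by a constant factor, on average, whenever one more player refuses. These factors multiply.

\begin{lemma}\label{lem:pairs}
Let $D\ge1$, and let $M=B\cup R$ be a disjoint union with $|R|=2D$. Suppose that
\[
(\forall a\in R)\qquad\ell_a(M)>0\quad\text{and}\quad\ell_a(B\cup\{a\})\le\tfrac54\ell_a(M).
\]
Then $\price(\phi)\ge\frac1{10}e^{D/100}$.
\end{lemma}

\begin{proof}
Name the players of $R$ as $(d,b)$, with $d\in[D]=\{1,\ldots,D\}$ and $b\in\{0,1\}$. Given $z\in\{0,1\}^D$, call $(d,z_d)$ the lead and $(d,1-z_d)$ the assistant of pair $d$. Define
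\[
x_z(S)=\begin{cases}(4/5)^{\#\{\text{assistants outside }S\}},&S\text{ contains $B$ and all leads},\\0,&\text{otherwise}.\end{cases}
\]
For $J\subseteq[D]$, let $x_{z,J}$ be the restriction of $x_z$ that leaves out the assistants of the pairs in $J$. Its welfare is $(4/5)^{|J|}$, and it determines $z$ and $J$. Each of its restrictions is $0$ or $x_{z,J'}$ with $J'\supseteq J$.

Let $x=x_{z,J}$. A player in $R$ has a positive marginal contribution only if she comes after all of $B$. That contribution is at most $x(N)$ for a lead and at most $x(N)/5$ for an assistant. A lead who is last in $M$ contributes exactly $x(N)$. Therefore
\begin{equation}\label{eq:roles}
x(N)\le\frac{\phi_a(x)}{\ell_a(M)}\le\frac54x(N)\ \text{ for a lead }a,\qquad
\frac{\phi_a(x)}{\ell_a(M)}\le\frac14x(N)\ \text{ for an assistant }a.
\end{equation}

For $\rho\in\{0,1,*\}^D$, call $d$ \emph{fixed} if $\rho_d\ne*$. This will mean that player $(d,\rho_d)$ refuses to assist. Define the menu
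\[
K_\rho=\{0\}\cup\{x_{z,J}:\ z_d=\rho_d\text{ for every fixed }d\notin J\}.
\]
Take a truthful selection rule with guarantee $\alpha$. Since $\OPT(K_\rho)=1$, we have $\alpha\le W(K_\rho)\le1$. For fixed $d$, write $V_d(\rho)=U_a(K_\rho)/\ell_a(M)$, where $a=(d,\rho_d)$.

Suppose $\rho_d=*$, and let $\rho^b$ be obtained by setting this coordinate to $b$. Then $K_{\rho^b}\subseteq K_\rho$. Every construction in the difference has $d\notin J$ and $z_d=1-b$, so $(d,b)$ contributes to it. Applying~\eqref{T} to both members of pair $d$, and then~\eqref{eq:roles}, gives
\begin{equation}\label{eq:up}
V_d(\rho^0)+V_d(\rho^1)\le\tfrac32W(K_\rho).
\end{equation}

Let $\delta=(4/5)^{D/20}\le e^{-D/100}$. If $\alpha\le10\delta$ we are done, so assume $\alpha>10\delta$. Let $\rho$ have $k\ge D/2$ fixed coordinates. The constructions with $|J|>D/20$ account for at most $\delta\le W(K_\rho)/10$ of the expected welfare. In every other nonzero construction of $K_\rho$, at least $k-D/20\ge0.9k$ of the players $(d,\rho_d)$ are leads. By~\eqref{eq:roles},
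\begin{equation}\label{eq:down}
\frac1k\sum_{d\text{ fixed}}V_d(\rho)\ge0.81\,W(K_\rho).
\end{equation}

Let $W_k$ be the average of $W(K_\rho)$ over all $\rho$ with exactly $k$ fixed coordinates. Choose uniformly a $\rho$ with $k-1$ fixed coordinates, a coordinate $d$ with $\rho_d=*$, and a bit $b$. Then $\rho^b$ is uniform among the strings with $k$ fixed coordinates, and $d$ is uniform among its fixed coordinates. Averaging~\eqref{eq:up} and~\eqref{eq:down} thus gives $\frac32W_{k-1}\ge2\cdot0.81\,W_k$. That is, $W_{k-1}\ge1.08\,W_k$ for every integer $k\in[D/2,D]$. There are at least $D/2$ such integers, so $\alpha\le W_D\le1.08^{-D/2}\le e^{-D/100}$.
\end{proof}

The second family handles rules that resemble a fixed order of priority. Here a player is paid mainly by one layer of a construction, and she can block the layers built on top of it.

\begin{lemma}\label{lem:layers}
Let $1\le D\le n/2$. Put $\eta_0=2^{-D}/(12n^2)$, and $\eta_s=1/(12n^2)$ for $s\ge1$. Suppose there are sets $M_0\supseteq\dots\supseteq M_{2D+1}$ and players $i_t\in M_t\setminus M_{t+1}$, $1\le t\le2D$, such that
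\[
\ell_{i_t}(M_t)\ge1/n,\qquad\ell_{i_t}(M_s)\le\eta_s\quad(0\le s<t).
\]
Then $\price(\phi)\ge\frac12(3/2)^D$.
\end{lemma}

\begin{proof}
Let $c_0=2^Dn^2$, and $c_t=1/\ell_{i_t}(M_t)\le n$ for $1\le t\le2D$. Call $c_tu_{M_t}$ \emph{layer} $t$. Player $i_t$ receives exactly $1$ from layer $t$ and nothing from the layers $s>t$. From all the layers $s<t$ together she receives at most $c_0\eta_0+2Dn/(12n^2)\le1/6$.

For $z=(z_0,\ldots,z_D)$ with $z_0=0$ and $z_d\in\{2d-1,2d\}$ for $d\ge1$, and for $0\le e\le D+1$, define
\[
x_{z,e}=\sum_{d=e}^Dc_{z_d}u_{M_{z_d}} .
\]
In particular $x_{z,D+1}=0$. The hypotheses imply that $M_0,\ldots,M_{2D}$ are distinct, so $x_{z,e}$ determines $e$ and $z_e,\ldots,z_D$. The sets are nested, so every restriction of $x_{z,e}$ is $x_{z,e'}$ for some $e'\ge e$. Fix $d\ge1$. If $e>d$, then $x_{z,e}$ pays nothing to $i_{2d-1}$ and $i_{2d}$. If $e\le d$, it pays them at most $4/3$ in total, and it pays $i_{z_d}$ at least $1$.

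For $0\le d\le D$ and $\sigma=(\sigma_{d+1},\ldots,\sigma_D)$ with $\sigma_f\in\{2f-1,2f\}$, define the menu
\[
K_\sigma=\{x_{z,e}:\ z_f=\sigma_f\text{ for all }f>\max\{d,e\}\}.
\]
Take a truthful selection rule with guarantee $\alpha$. Let $P(\sigma)$ be the probability that it selects from $K_\sigma$ a construction with $e\le d$.

Let $d\ge1$ and $t\in\{2d-1,2d\}$. Then $K_{(t,\sigma)}\subseteq K_\sigma$, and every construction in the difference has $e<d$. Such a construction contains layer $z_e<t$, so $i_t$ contributes to it. Also, every construction in $K_{(t,\sigma)}$ with $e\le d-1$ has $z_d=t$, and so pays $i_t$ at least $1$. Summing over the two values of $t$ and using~\eqref{T},
\[
\sum_tP((t,\sigma))\le\sum_tU_{i_t}(K_{(t,\sigma)})\le\sum_tU_{i_t}(K_\sigma)\le\tfrac43P(\sigma).
\]
Hence $P((t,\sigma))\le\frac23P(\sigma)$ for some $t$. Starting from the empty sequence, we obtain $\sigma=(\sigma_1,\ldots,\sigma_D)$ with $P(\sigma)\le(2/3)^D$. For this sequence, $P(\sigma)$ is the probability that the selected construction contains layer $0$. Therefore
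\[
\alpha c_0\le\alpha\OPT(K_\sigma)\le W(K_\sigma)\le c_0(2/3)^D+Dn,
\]
and $\alpha\le(2/3)^D+2^{-D}\le2(2/3)^D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For the lower bound in (1), take $M=N$, $D=\lfloor n/10\rfloor$, and any $R$ of size $2D$. For the Shapley value, $\ell_a(N)=1/n$ and $\ell_a(B\cup\{a\})=1/(n-2D+1)\le5/(4n)$. So Lemma~\ref{lem:pairs} applies.

For (2), let $D=\lfloor c'\sqrt{n/\ln n}\rfloor$ for a small absolute constant $c'>0$. There are two cases.

Suppose first that for some $M\subseteq N$ and $\lambda>0$, the set $Q=\{a\in M:\lambda<\ell_a(M)\le2\lambda\}$ has at least $68D$ members. Form $R_0\subseteq Q$ by including each member with probability $1/17$, independently of each other and of the order. For $a\in R_0$, let
\[
\varepsilon_a=\ell_a\bigl((M\setminus R_0)\cup\{a\}\bigr)-\ell_a(M).
\]
This is the probability that $a$ comes after all of $M\setminus R_0$ but is not last in $M$. In any order, the number of such players equals the number of $k\ge2$ for which the last $k$ members of $M$ all lie in $R_0$. The last member of $M$ lies in $Q$ with probability at most $2\lambda|Q|$. Hence
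\[
\mathbb E\sum_{a\in R_0}\varepsilon_a\le2\lambda|Q|\sum_{k\ge2}17^{-k}=\frac{\lambda|Q|}{136}.
\]
The expected number of $a\in R_0$ with $\varepsilon_a\le\lambda/4$ is therefore at least $|Q|/17-|Q|/34\ge2D$. Fix an outcome with at least $2D$ such players, let $R$ consist of $2D$ of them, and let $B=M\setminus R$. Since $B\supseteq M\setminus R_0$, every $a\in R$ has
\[
\ell_a(B\cup\{a\})\le\ell_a(M)+\varepsilon_a\le\tfrac54\ell_a(M).
\]
So Lemma~\ref{lem:pairs} applies.

Otherwise, for every $M$ and every $\eta\in(0,1)$, at most $68D\lceil\log_2(1/\eta)\rceil$ players $a\in M$ have $\ell_a(M)>\eta$. With $\eta_s$ as in Lemma~\ref{lem:layers}, put
\[
M_0=N,\qquad M_{s+1}=\{a\in M_s:\ \ell_a(M_s)\le\eta_s\}\quad(0\le s\le2D).
\]
The first step removes $O(D(D+\ln n))$ players and each later step removes $O(D\ln n)$. The total is $O(D^2\ln n)$, which is less than $n$ if $c'$ is small enough. So all the sets are nonempty. For $1\le t\le2D$, let $i_t$ maximize $\ell_a(M_t)$ over $a\in M_t$. Then $\ell_{i_t}(M_t)\ge1/n>\eta_t$, so $i_t\notin M_{t+1}$. For $s<t$ we have $i_t\in M_{s+1}$, so $\ell_{i_t}(M_s)\le\eta_s$. Thus Lemma~\ref{lem:layers} applies. In both cases $\price(\phi)\ge\frac1{10}e^{D/100}$, which proves (2).

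It remains to prove the upper bound in (1). We maximize a random linear function, as in the definition of the Steiner point of a convex body~\cite{Schneider2014}. For nonempty $T\subseteq N$, let
\[
K_T=\{0\}\cup\bigl\{x\in K:\ A(x)=T,\ \Sh_i(x)\ge x(N)/(2n^2)\text{ for all }i\in T\bigr\}.
\]
Choose $T$ uniformly, and then $y$ uniformly in $[-2n^2,1]^T$. Select the first $x\in K_T$, in a fixed order, that attains
\[
h(y)=\max_{x\in K_T}\sum_{i\in T}y_i\Sh_i(x).
\]
Condition on $T$. Players outside $T$ receive nothing. A player $i\in T$ receives $\partial h/\partial y_i$ for almost every $y$, and $h(y)=0$ when $y_i=-2n^2$. Integrating over $y_i$, her expected credit is $1/(2n^2+1)$ times the average of $h$ over the face $y_i=1$. This cannot decrease when $K$ grows, so the rule is truthful.

Now let $\OPT(K)>0$ and start from an optimal $x\in K$. While some contributor $i$ has $x(N)-x(N\setminus\{i\})<x(N)/(2n)$, replace $x$ by its restriction to $N\setminus\{i\}$. This happens at most $n$ times, so finally $x(N)\ge(1-\frac1{2n})^n\OPT(K)\ge\OPT(K)/2$. Each player is last with probability $1/n$, so the final $x$ lies in $K_{A(x)}$. With probability at least $2^{-n}(4n^2+2)^{-n}$, we have $T=A(x)$ and $y\in[\frac12,1]^T$. In that event the selected construction has welfare at least $h(y)\ge x(N)/2\ge\OPT(K)/4$.
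\end{proof}

\paragraph{When only indispensable players can withhold.}
The exponential loss of the Shapley value comes from players who can withhold a useful but dispensable contribution. Suppose instead that a construction can be withheld only by its authors, and that without any one author it has no value. The other contributors may be, for instance, the authors of published work that it cites. Then the classical fairness axioms cost almost nothing extra.

\begin{corollary}
Require~\eqref{T} only when $i$ is indispensable to every $x\in K\setminus K'$. Then the price of the Shapley value lies between $C_n$ and $1+\frac14\ln n$.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:nested} applies~\eqref{T} only to indispensable players, which gives the lower bound. For $j\ne i$, the difference $\Sh_i(x)-\Sh_j(x)$ is a nonnegative combination of the numbers $x(S\cup\{i\})-x(S\cup\{j\})$ with $S\subseteq N\setminus\{i,j\}$. If $i$ is indispensable, then $x(S\cup\{j\})=0$ for all such $S$. So $i$ has a largest share, and Lemma~\ref{lem:wage} gives the upper bound.
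\end{proof}

\paragraph{Changing the model.}
The logarithmic price depends on three features of the model: the editor can randomize, many players are strategic, and credit ignores counterfactuals. We record what happens without each of them. Part (2) below uses the compensation idea of~\cite{GS2023}. It covers the creator of~\cite{DM2026}, who can also suppress constructions to which she does not contribute.

\begin{observation}
\leavevmode
\begin{enumerate}
\item For every credit rule, a deterministic truthful selection rule has guarantee at most $1/n$.
\item For every credit rule and every single player $i$, there is a selection rule with guarantee $1/2$ such that $U_i(K')\le U_i(K)$ for all menus $K'\subseteq K$.
\item Suppose credit may be divided among the contributors to a randomly chosen construction of the menu, which need not be the selected one. Then an optimal construction can always be selected, and all its value distributed, without violating~\eqref{T}.
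\end{enumerate}
\end{observation}

\begin{proof}
For (1), let $1<w<n$ and choose $i$ with $\phi_i(wu_N)<1$. A deterministic rule with a positive guarantee selects $u_{\{i\}}$ from $\{0,u_{\{i\}}\}$. By~\eqref{T}, it also selects $u_{\{i\}}$ from $\{0,u_{\{i\}},wu_N\}$. So its guarantee is at most $1/w$, and we let $w\to n$.

For (2), let $x^*\in K$ be optimal, let $b\in K$ maximize $\phi_i$, and put $p=\phi_i(b)$. Select $x^*$ with probability $1/2$. If $p>0$, select $b$ with probability $(p-\phi_i(x^*))/(2p)$. Otherwise select $0$. Then $U_i(K)=p/2$, which cannot decrease when $K$ grows.

For (3), we may assume $\OPT(K)>0$. Draw $\tau$ uniformly from $(0,\OPT(K)]$. Among the constructions of welfare at least $\tau$, let $x_\tau$ have the fewest contributors, with ties broken by a fixed order. Divide $\OPT(K)$ equally within $A(x_\tau)$. Player $i$ expects
\[
\int_0^{\OPT(K)}\frac{\mathbf 1_{\{i\in A(x_\tau)\}}}{|A(x_\tau)|}\,d\tau .
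\]
Adding constructions to which $i$ contributes can only extend the range of integration. It either leaves $x_\tau$ unchanged, or replaces it by a construction that has no more contributors and has $i$ among them. So her expected credit does not decrease.
\end{proof}

\paragraph{What remains open.}
We have not optimized the constant in Theorem~\ref{thm:exp}, and our lower bounds there are informative only for large $n$. We do not know whether every additive rule has price $e^{\Omega(n)}$. Nor do we know whether a superpolynomial bound holds under the weaker submodularity axiom of~\cite{DM2026}. Finally, our lower bounds concern dominant strategies and worst-case menus. They leave open what an editor can achieve in Bayesian equilibrium with a known prior.

\begin{thebibliography}{99}

\bibitem{DM2026}
I.~Doron-Arad and E.~Mossel.
It pays to brag? On counterfactual fair credit.
arXiv:2611.29083, 2026.

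\bibitem{GS2023}
Y.~Guo and E.~Shmaya.
Regret-minimizing project choice.
\emph{Econometrica}, 91(5):1567--1593, 2023.

\bibitem{Shapley1953}
L.~S.~Shapley.
A value for $n$-person games.
In H.~W.~Kuhn and A.~W.~Tucker, editors,
\emph{Contributions to the Theory of Games, Volume II}.
Princeton University Press, 1953.

\bibitem{AV2010}
M.~Armstrong and J.~Vickers.
A model of delegated project choice.
\emph{Econometrica}, 78(1):213--244, 2010.

\bibitem{KK2018}
J.~Kleinberg and R.~Kleinberg.
Delegated search approximates efficient search.
In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2018.

\bibitem{PT2009}
A.~D.~Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
In \emph{Proceedings of the ACM Conference on Electronic Commerce}, 2009.

\bibitem{DG2010}
S.~Dughmi and A.~Ghosh.
Truthful assignment without money.
In \emph{Proceedings of the ACM Conference on Electronic Commerce}, 2010.
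arXiv:1001.0436.

\bibitem{MS2001}
H.~Moulin and S.~Shenker.
Strategyproof sharing of submodular costs: Budget balance versus efficiency.
\emph{Economic Theory}, 18:511--533, 2001.

\bibitem{GKR2016}
V.~Gkatzelis, K.~Kollias, and T.~Roughgarden.
Optimal cost-sharing in general resource selection games.
\emph{Operations Research}, 64(6):1230--1238, 2016.

\bibitem{KO2011}
J.~Kleinberg and S.~Oren.
Mechanisms for (mis)allocating scientific credit.
In \emph{Proceedings of the ACM Symposium on Theory of Computing}, 2011.

\bibitem{LST1990}
J.~K.~Lenstra, D.~B.~Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{Weber1988}
R.~J.~Weber.
Probabilistic values for games.
In A.~E.~Roth, editor,
\emph{The Shapley Value: Essays in Honor of Lloyd S.~Shapley}.
Cambridge University Press, 1988.

\bibitem{Schneider2014}
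R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\end{thebibliography}
\end{document}
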